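# Axioms for polynomial dependence of utility on the parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Preference orderings over countably many actions, indexed by a Euclidean parameter, have a utility that is continuous in the parameter whenever each pair of actions does. We ask when utility can be chosen *polynomial* in the parameter. Let actions be finite and let the parameter space be a closed or basic semialgebraic set of any dimension. We show that a polynomial representation exists if and only if one exists for every set of at most four actions. Three actions do not suffice. On basic sets (boxes, simplices, $\mathbb R^n$), the only obstruction beyond ordering and pairs is one reversal of four actions, found by Kontsevich, along an arc of parameters. This extends a theorem of Ghys, which is local and in one variable. For countably many actions the four-action test fails, and we characterise polynomial and analytic representability on a compact interval.

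## 1. Introduction

A utility representation $U$ of a family of orderings $\prec_\theta$ is *polynomial* if $U(a,\cdot)$ is a polynomial in the parameter $\theta$ for every action $a$. No bound is placed on the degree, and no structure is placed on the set of actions.

O'Callaghan [13] shows that, for countably many actions and a perfectly normal parameter space, orderings have a parametrically continuous representation exactly when strict preference is *pairwise stable*. That axiom examines two actions at a time. In this article we ask how many actions must be examined when more than continuity is required. For smooth utility the answer is still two. For polynomial utility, with finite actions and a closed or basic semialgebraic parameter space, it is four, whatever the dimension.

The closest result is due to Ghys [6, 7]. Starting from an observation of Kontsevich, he determines the ways in which finitely many polynomials in one variable can change order at a single point. We allow any number of variables and prescribe the ordering, including all ties, on the whole parameter space. To our knowledge this problem has not been studied, except that the case of two actions is a form of the separation problem for semialgebraic sets (Acquistapace, Andradas and Broglia [1]). In decision theory, Gilboa and Schmeidler [8] obtain utility that is linear in the parameter, using a diversity axiom that is not necessary. Richter and Wong [14] obtain definable utility for definable preferences, but such a utility need not be polynomial.

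### 1.1. Motivation

Parametric continuity is motivated in [13] by the envelope theorems of Milgrom and Segal [12], which differentiate utility in the parameter. Applied work often goes further and specifies utility as a polynomial in prices or covariates. Since polynomials approximate continuous functions, one might expect this to restrict only the shape of the sets where two actions are tied. It also restricts behaviour in another way.

**Example 1** (Kontsevich; see [7]). Let $\Theta=[-1,1]$. Suppose that four actions are indifferent at $0$ and that
$$a\prec b\prec c\prec d\quad\text{for }\theta<0,\qquad b\prec d\prec a\prec c\quad\text{for }\theta>0 .$$
Each pair is compared by the sign of $\pm\theta$ or $\pm\theta^2$. By Theorem 2 below, any three of the actions have a polynomial representation. By Remark 1, the four together have none, nor even an analytic one.

With several parameters, the obstruction can be invisible along every straight line.

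**Example 1** (continued). Let $\Theta=[-\frac12,\frac12]^2$, with coordinates $(x,y)$, and let $h=(y-x^2)^2$. From worst to best, rank the actions
$$abcd\ \text{ where } h<-x^5,\qquad badc\ \text{ where } h>|x|^5,\qquad bdac\ \text{ where } h<x^5 .$$
On the boundary curves, tie the pairs that switch. At the origin, tie all four. Each pair is then compared, up to sign, by $h+x^5$, $h-x^5$ or $x^2+y^2$.

Away from the origin at most two pairs are tied. Every line through the origin has the ranking $badc$ on both sides of it, close to the origin. So, by Theorem 2, there is a polynomial representation on every line segment. There is none on $\Theta$, because Kontsevich's reversal occurs along the parabola $y=x^2$.

One might expect more parameters to produce obstructions involving more actions, and global obstructions as well as local ones. On basic sets, we show that nothing further arises once each pair of actions is polynomial.

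### 1.2. Overview

The main results are Theorems 2 and 3. Sufficiency of the axioms is proved in three steps.

First, the pattern of reversals across a hypersurface forces a minimal order of contact between the utilities of each pair of actions. We call this the *depth* of the pair. Where several hypersurfaces cross normally, transitivity makes their depths compatible, and this gives an explicit local utility.

Second, resolution of singularities makes all crossings normal. Since depth is canonical, the local utilities have the same orders of contact and can be averaged. The result represents preferences outside a smaller algebraic set.

Third, the Łojasiewicz inequality lets us remove the exceptional set.

The plan of solving a problem generically on a resolution and then treating the exceptional set comes from the theory of separation [1]. The decomposition behind depth is the cotree of Corneil, Lerchs and Stewart Burlingham [4]. Our compatibility argument uses ideas of Gallai [5]; see also Böcker and Dress [3].

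Section 2 presents the axioms. Section 3 contains the smooth benchmark and the main theorems. Section 4 treats countably many actions on an interval. Proofs that are not in the text are in the appendix.

## 2. Parameters, preferences and axioms

### 2.1. The parameter space

A set $\Theta\subseteq\mathbb R^n$ is *basic* if
$$\Theta=\{\theta:\ \ell_1(\theta)\ge0,\dots,\ell_r(\theta)\ge 0,\ k_1(\theta)>0,\dots,k_s(\theta)>0\}$$
for some polynomials $\ell_i,k_j$. Examples are a simplex of beliefs, an open orthant of prices, and every *algebraic* set (the real zero set of some polynomials). A *semialgebraic* set is a finite union of basic sets. "Closed" refers to the Euclidean topology. The *Zariski closure* of a set is the smallest algebraic set containing it.

An *arc* in $\Theta$ is a map $\gamma:\{0<|t|<\varepsilon\}\to\Theta$ whose coordinates are convergent Laurent series with finitely many negative powers. If $\Theta$ is compact, arcs are just analytic curves through points of $\Theta$. Otherwise an arc may pass through infinity, as $1/t$ does in $\mathbb R$.

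### 2.2. Axioms on preferences

Let $A$ be a nonempty countable set of actions. *Preferences* are a family $\{\prec_\theta:\theta\in\Theta\}$ of binary relations on $A$. We write $a\sim_\theta b$ if neither $a\prec_\theta b$ nor $b\prec_\theta a$, and $a\precsim_\theta b$ if $a\prec_\theta b$ or $a\sim_\theta b$.

A family of functions $U_a=U(a,\cdot)$ *represents preferences at* $\theta$ if, for all $a$ and $b$, $a\prec_\theta b$ is equivalent to $U_a(\theta)<U_b(\theta)$. It is a *representation* if it does so at every $\theta\in\Theta$.

The first two axioms are those of [13].

**Axiom $\mathcal O$.** Each $\prec_\theta$ is asymmetric and negatively transitive.

**Axiom $\mathcal{PS}$.** Each set $\{\theta:a\prec_\theta b\}$ is open in $\Theta$.

The next axiom says that every pair of actions has a polynomial representation. It implies $\mathcal{PS}$.

**Axiom $\mathcal P$.** For all $a,b\in A$ there is a polynomial $f_{ab}=-f_{ba}$ such that, on $\Theta$, $a\prec_\theta b$ if and only if $f_{ab}(\theta)>0$.

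The last excludes Example 1.

**Axiom $\mathcal K$.** There are no actions $a,b,c,d$ and arc $\gamma$ such that $a\prec b\prec c\prec d$ at $\gamma(t)$ for all small $t<0$, and $b\prec d\prec a\prec c$ at $\gamma(t)$ for all small $t>0$.

### 2.3. Relating reversals to orders of contact

The *reversal graph* of two linear orders on $A$ joins the pairs on which they disagree. In Example 1 it is the path $b,a,d,c$, and its complement is the path $a,c,b,d$.

Conversely, suppose that the reversal graph on four actions is a path. The permutations with three inversions are $1432$ and $3214$ (triangles), $2341$ and $4123$ (stars), and $2413$ and $3142$ (paths). The last two are exchanged by swapping the two orders. Hence, under $\mathcal K$, if the rankings on the two sides of an arc are linear orders, their reversal graph is *$P_4$-free*: it has no induced path on four vertices.

For any graph $G$ on $A$, define partitions $\Pi_0=\{A\},\Pi_1,\Pi_2,\dots$ as follows. To obtain $\Pi_{k+1}$, split each block of $\Pi_k$ into its connected components, using $G$ restricted to the block if $k$ is even and the complement of $G$ restricted to the block if $k$ is odd. The blocks of these partitions are the *clusters* of $G$. The *depth* of distinct actions $a,b$ is
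$$m_G(a,b)=\sup\{k:\ a\text{ and }b\text{ lie in one block of }\Pi_k\}\in\{0,1,\dots,\infty\}.$$

The following is a version of Kontsevich's argument. Here $\operatorname{ord}$ is the order of vanishing at $0$.

**Remark 1.** *Let $u_a$, $a\in A$, be distinct convergent power series in $t$. Let $G$ join $a$ and $b$ when $u_b-u_a$ changes sign at $0$. Then $m_G(a,b)\le\operatorname{ord}(u_b-u_a)$.*

*Proof.* We show by induction that differences within a block of $\Pi_k$ have order at least $k$. This is clear for $k=0$. The edges used to split a block of $\Pi_k$ correspond to orders whose parity differs from that of $k$, so these orders are at least $k+1$. Summing along paths gives the same bound throughout each component. ∎

The graph of Example 1 never splits, so its depths are infinite. This is why that example has no analytic representation.

A *module* of $G$ is a set $N$ such that each vertex outside $N$ is adjacent to all of $N$ or to none of it. Two sets *overlap* if they meet and neither contains the other. The next lemma collects standard facts.

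**Lemma 1** (proof in the appendix). *Let $G$ be a graph on $A$.*

1. *If $m_G(a,b)$ is finite, then it is odd if and only if $ab$ is an edge.*
2. *If $A$ is finite and $G$ is $P_4$-free, then all depths are finite.*
3. *If $G$ is the reversal graph of $<$ and another linear order, then $m_G(a,c)=\min\{m_G(a,b),m_G(b,c)\}$ whenever $a<b<c$.*
4. *No cluster of $G$ overlaps a module of $G$.*

## 3. Smooth and polynomial utility

### 3.1. Smooth utility

We first record that smoothness costs nothing beyond continuity. A function on a subset of a (second countable) smooth manifold is *smooth* if it is the restriction of a $C^\infty$ function.

**Theorem 1** (proof in the appendix). *Let $A$ be countable and let $\Theta$ be a closed subset of a smooth manifold. Preferences have a representation with every $U_a$ smooth if and only if $\mathcal O$ and $\mathcal{PS}$ hold.*

When $A$ is infinite, we do not claim bounds on derivatives that are uniform over actions.

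### 3.2. Polynomial utility

**Theorem 2.** *Let $A$ be finite and let $\Theta$ be basic. Preferences have a polynomial representation if and only if $\mathcal O$, $\mathcal P$ and $\mathcal K$ hold.*

*Proof.* Axioms $\mathcal O$ and $\mathcal P$ are clearly necessary. Along an arc, polynomial utilities are Laurent series, and multiplication by an even power of $t$ makes them power series. So $\mathcal K$ is necessary by Remark 1.

For sufficiency we use Lemmas 3 and 4 of Section 3.3. Suppose first that $\Theta$ is algebraic. If $Z\cap\Theta$ is Zariski dense in $Z$, then $Z\subseteq\Theta$. Lemma 3 therefore supplies the hypothesis of Lemma 4, which gives the representation.

Now let $\Theta$ be basic, and consider the algebraic set
$$X=\{(\theta,y,z):\ y_i^2=\ell_i(\theta)\text{ for all }i,\quad z_j^2\,k_j(\theta)=1\text{ for all }j\}.$$
It projects onto $\Theta$. Give $(\theta,y,z)$ the ordering $\prec_\theta$. Arcs project to arcs, so the three axioms hold on $X$, and there is a polynomial representation on $X$.

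Average this representation over all changes of sign of the $y_i$ and $z_j$. The average is still a representation, and it is a polynomial in $\theta$, the $y_i^2=\ell_i(\theta)$ and the $z_j^2=1/k_j(\theta)$. Multiplying by a high power of the positive function $\prod_jk_j$ gives a polynomial representation on $\Theta$. ∎

**Theorem 3.** *Let $A$ be finite and let $\Theta$ be either basic, or closed and semialgebraic. Preferences have a polynomial representation if and only if their restriction to every set of at most four actions has one.*

*Proof.* Necessity is clear. Each instance of $\mathcal O$, $\mathcal P$ and $\mathcal K$ involves at most four actions. So the condition implies these axioms, and the basic case follows from Theorem 2.

For closed $\Theta$ we verify the hypothesis of Lemma 4. Let $Z$ and $B$ be as in that lemma. We may assume $|B|>4$. For each four-element set $S\subseteq B$, choose a polynomial representation $U^S$ and put $f^S_{ab}=U^S_b-U^S_a$. The set
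$$Z^+=\{\theta\in Z:\ f^S_{ab}(\theta)f^T_{ab}(\theta)>0\ \text{ for all } S,T\text{ and all distinct }a,b\in S\cap T\}$$
is basic. On $Z^+$, declare $b$ better than $a$ when the $f^S_{ab}$ are positive. Each $U^S$ represents these new preferences on $S$. By the basic case, they have a polynomial representation on $B$.

Let $Z'$ be the subset of $Z$ where $f_{ab}=0$ for some distinct $a,b\in B$. It is a proper algebraic subset, because $Z$ is irreducible. The set $(Z\cap\Theta)\setminus Z'$ lies in $Z^+$, and the new and old preferences agree there. ∎

Example 1 shows that four cannot be replaced by three.

**Corollary 1.** *Let $A$ be finite, let $\Theta$ be compact and basic, and let $\mathcal P$ hold. If preferences have a representation that is analytic on a neighbourhood of $\Theta$, then they have a polynomial one.*

*Proof.* Along any arc the analytic utilities are power series. So $\mathcal K$ holds by Remark 1, and Theorem 2 applies. ∎

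### 3.3. From local to global representations

The first of the three lemmas is the reason that additional parameters create no new obstruction. Each graph $G_i$ will record the reversals across one of several hypersurfaces through a point.

**Lemma 2** (proof in the appendix). *Let $<$ be a linear order on a finite set $A$, and let $G_1,\dots,G_r$ be $P_4$-free graphs on $A$. Suppose that reversing $<$ on the edges of any $G_i$, or of any symmetric difference $G_i\triangle G_j$, gives a linear order. Put $m=(m_{G_1},\dots,m_{G_r})$. If $a<b<c$, then the vectors $m(a,b)$ and $m(b,c)$ are comparable in the coordinatewise order, and $m(a,c)$ is the smaller of the two.*

The second gives a representation at generic parameters.

**Lemma 3** (proof in the appendix). *Let $A$ be finite and let the parameter space be an irreducible algebraic set $Z$. Suppose that $\mathcal O$, $\mathcal P$ and $\mathcal K$ hold and that no two distinct actions are indifferent throughout $Z$. Then some family of polynomials represents preferences outside a proper algebraic subset of $Z$.*

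The third assembles generic representations into an exact one.

**Lemma 4** (proof in the appendix). *Let $A$ be finite, let $\Theta$ be closed and semialgebraic, and let $\mathcal O$ and $\mathcal P$ hold. Consider pairs $(Z,B)$, where $Z$ is an irreducible algebraic set in which $Z\cap\Theta$ is Zariski dense, and $B\subseteq A$ contains no two distinct actions that are indifferent throughout $Z\cap\Theta$. Suppose that, for each such pair, preferences over $B$ have a polynomial representation on $(Z\cap\Theta)\setminus Z'$ for some proper algebraic subset $Z'$ of $Z$. Then preferences have a polynomial representation on $\Theta$.*

## 4. Extension to countably many actions

Theorem 3 fails when $A$ is infinite, even if "at most four" is replaced by "finitely many".

**Example 2.** Let $\Theta=[0,1]$ and $s=\theta-\frac12$. Rank the actions $a,c_1,c_2,\dots$ by the utilities $0,s,s^2,\dots$. Add an action $b$ that is indifferent to $a$ at $s=0$ and immediately above $a$ elsewhere. Every finite set of actions has a polynomial representation, in which $b$ receives a high even power of $s$.

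Suppose that $U$ is an analytic representation of all the actions. For $s>0$,
$$0<U_b-U_a<U_{c_{k+1}}-U_a<U_{c_k}-U_a .$$
The orders of $U_{c_k}-U_a$ at $s=0$ are therefore nondecreasing in $k$. They alternate in parity, so they tend to infinity. Thus $U_b-U_a$ vanishes to infinite order, a contradiction.

On an interval we can identify exactly what is missing. Let $\Theta=[0,1]$, and identify actions that are indifferent at every parameter.

**Axiom $\mathcal{FT}$** (finite ties). For distinct $a,b$, the set $\{\theta:a\sim_\theta b\}$ is finite.

Under $\mathcal O$, $\mathcal{PS}$ and $\mathcal{FT}$, each pair has a constant strict ranking just to the left of a given $\theta\in(0,1)$, and another just to the right. This defines two linear orders on $A$. Let $G_\theta$ be their reversal graph.

**Axiom $\mathcal{FD}$** (finite depth). For every $\theta\in(0,1)$ and all distinct $a,b$, the depth $m_{G_\theta}(a,b)$ is finite.

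**Theorem 4** (proof in the appendix). *Let $A$ be countable and let $\Theta=[0,1]$. The following are equivalent.*

1. *Preferences have a polynomial representation.*
2. *Preferences have a representation with every $U_a$ analytic on $[0,1]$.*
3. *Axioms $\mathcal O$, $\mathcal{PS}$, $\mathcal{FT}$ and $\mathcal{FD}$ hold.*

These four axioms do not mention polynomials, and they are unchanged by any increasing homeomorphism of $[0,1]$.

## 5. A final remark

Theorems 2 and 3 allow many parameters, and Theorem 4 allows infinitely many actions. We do not have a characterisation that allows both. The proof of Lemma 3 resolves the ties of all pairs at once, which need not be possible for infinitely many pairs. Our arguments also give no useful bound on the degree of the representation. It would be interesting to bound it in terms of the dimension, the number of actions, and the degrees of the $f_{ab}$ and of the polynomials defining $\Theta$.

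## Appendix. Proofs

We use three published results.

- **Seinsche's theorem** [15]. If a finite graph with at least two vertices is $P_4$-free, then it or its complement is disconnected.
- **Resolution of singularities** (Hironaka [9]; see [10, Chapter 3]). A smooth irreducible affine variety over $\mathbb R$ is isomorphic to $Y\setminus D$, where $Y$ is a smooth irreducible projective variety over $\mathbb R$ and $D$ is a divisor with simple normal crossings. That is, at each point, local equations of the components of $D$ through that point form part of a regular system of parameters.
- **The Łojasiewicz inequality** ([11]; in this form [2, Proposition 2.6.2 and Theorem 2.6.6]). Let $C\subseteq\mathbb R^n$ be closed and semialgebraic. Let $f,g$ be polynomials such that $g$ vanishes at every zero of $f$ in $C$. Then $|g|^\nu\le\kappa(1+|\theta|^2)^\lambda|f|$ on $C$ for some positive integers $\nu,\kappa,\lambda$.

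**Proof of Lemma 1.** (1) Let $k=m_G(a,b)$. Then $a$ and $b$ are not adjacent in the graph used to split their block of $\Pi_k$. That graph is $G$ for even $k$ and its complement for odd $k$.

(2) By Seinsche's theorem, a block with more than one element splits within two rounds.

For the other two parts we use induction on $k$. Let $B$ be a block of $\Pi_k$, let $H$ be the graph ($G$ or its complement) used to split it, and let $C$ be one of the resulting components.

(3) It suffices to show that clusters are intervals of $<$. If $a<b<c$ and $ac$ is an edge of $H$, then so is $ab$ or $bc$, by transitivity of the second order. Suppose that $B$ is an interval and that $b\notin C$ lies between two elements of $C$. Then $b\in B$. Since $C$ is connected, some edge $ac$ of $H$ within $C$ has $a<b<c$. So $b$ is adjacent to $a$ or $c$, and $b\in C$, a contradiction.

(4) Suppose that a module $N$ overlaps $C$ but does not overlap $B$. Since $C$ is connected, $H$ has an edge $xy$ with $x\in C\cap N$ and $y\in C\setminus N$. The block $B$ meets $N$ and is not contained in it, so $N\subseteq B$. As $N$ is a module, $y$ is adjacent in $H$ to all of $N$. Hence $N\subseteq C$, a contradiction. ∎

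**Proof of Theorem 1.** Necessity is clear. For sufficiency, let $M$ be the manifold. Call a family of functions $V_a$ *monotone* if $a\precsim_\theta b$ implies $V_a(\theta)\le V_b(\theta)$. Given $a\prec_\zeta b$, we first construct a smooth monotone family with $V_a(\zeta)<V_b(\zeta)$.

For disjoint nonempty finite sets $L,H\subseteq A$, the set
$$O(L,H)=(M\setminus\Theta)\cup\{\theta\in\Theta:\ l\prec_\theta h\text{ for all }l\in L,\ h\in H\}$$
is open by $\mathcal{PS}$. For any further action $c$, negative transitivity gives
$$O(L,H)=O(L\cup\{c\},H)\cup O(L,H\cup\{c\}).\tag{1}$$

Enumerate $A$ starting with $a,b$, and let $A_j$ consist of the first $j$ actions. To each partition $(L,H)$ of $A_j$ with $a\in L$ and $b\in H$ we attach a smooth function $w_{L,H}\ge0$ with compact support in $O(L,H)$. For $j=2$, take any such function that is positive at $\zeta$. If $c$ is the next action, use (1) and a partition of unity to write
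$$w_{L,H}=w_{L\cup\{c\},H}+w_{L,H\cup\{c\}}$$
with the required supports.

For $c\in A_j$, let $V_c$ be the sum of the $w_{L,H}$ over those partitions of $A_j$ that have $c\in H$. This sum does not depend on $j$. If $c,c'\in A_j$, $c\precsim_\theta c'$, $w_{L,H}(\theta)>0$ and $c\in H$, then $c'\in H$. So $V$ is monotone. Moreover $V_a=0$ and $V_b(\zeta)>0$.

Since $A$ is countable and $M$ is second countable, there are countably many such families $V^k$ such that each strict preference, at each parameter, is strict for one of them. Take increasing seminorms $\|\cdot\|_k$ that define the topology of $C^\infty(M)$. Choose $\varepsilon_k>0$ with $\varepsilon_k\|V^k_c\|_k\le2^{-k}$ for the first $k$ actions $c$ of a fixed enumeration. Then $U_c=\sum_k\varepsilon_kV_c^k$ converges in $C^\infty(M)$ for every $c$, and $U$ is a representation. ∎

**Proof of Lemma 2.** By Lemma 1, the depths are finite and $m(a,c)$ is the coordinatewise minimum of $m(a,b)$ and $m(b,c)$. Suppose that these two vectors are incomparable. Then, for some $i\neq j$, a cluster of $G_i$ contains $b,c$ but not $a$, and a cluster of $G_j$ contains $a,b$ but not $c$. These clusters overlap. By Lemma 1(4), it therefore suffices to show that every cluster of $G_i$ is a module of $G_j$.

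Give each pair $xy$ the colour $\chi(xy)\in\mathbb F_2^2$ that records whether it is an edge of $G_i$ and of $G_j$. We claim that no triangle has three colours. Let $x<y<z$ and $\chi(xy)\ne\chi(yz)$. Let $\sigma$ be the nonzero linear form on $\mathbb F_2^2$ that takes equal values on these two colours. By hypothesis, reversing $<$ on the pairs with $\sigma\chi=1$ gives a linear order. Its transitivity forces $\sigma\chi(xz)=\sigma\chi(xy)$. A level set of $\sigma$ has two elements, so $\chi(xz)$ is $\chi(xy)$ or $\chi(yz)$. This proves the claim.

We now show by induction that each vertex outside a cluster of $G_i$ is joined to that cluster in a single colour. Assume this for a block $B$. Let $H$ be the graph used to split $B$, and let $C$ be a component. Only vertices $z\in B\setminus C$ need attention. If $xy$ is an edge of $H$ within $C$, then $zx$ and $zy$ are not edges of $H$. So $\chi(xy)$ differs from both $\chi(zx)$ and $\chi(zy)$, and the claim gives $\chi(zx)=\chi(zy)$. As $C$ is connected, $z$ is joined to $C$ in a single colour. In particular, $C$ is a module of $G_j$. ∎

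**Proof of Lemma 3.** We may assume that $Z$ is not a point and that $|A|\geq2$.

*Step 1 (normal crossings).* The ring $\mathbb R[Z]$ of polynomial functions on $Z$ is a domain. Choose a nonzero $h\in\mathbb R[Z]$, divisible by all $f_{ab}$ with $a\ne b$, such that $\operatorname{Spec}\mathbb R[Z][1/h]$ is smooth. By resolution of singularities, write this variety as $Y\setminus D$. Then $M=Y(\mathbb R)$ is a compact analytic manifold, and $M\setminus D$ is identified with $Z\setminus\{h=0\}$. At its points, preferences are linear orders.

Let $D_1,\dots,D_r$ be the components of $D$ that have real points. Let $e_i(a,b)\in\mathbb Z$ be the order of the rational function $f_{ab}$ along $D_i$. For $p\in M$, let $I(p)=\{i:p\in D_i\}$. Choose local equations $x_i$, $i\in I(p)$, which are rational functions regular at $p$. They form part of a system of analytic coordinates on $M$ centred at $p$. Since $f_{ab}$ is invertible on $Y\setminus D$,
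$$f_{ab}=(\text{a unit at }p)\cdot\prod_{i\in I(p)}x_i^{e_i(a,b)}.\tag{2}$$

Let $G_i$ join $a$ and $b$ when $e_i(a,b)$ is odd. Near a real point of $D_i$, put $x_i=t$ and fix the other coordinates at small nonzero values. This defines an arc in $Z$, because the coordinate functions of $Z$ have poles only along $D$. By (2), the reversal graph of the two sides of this arc is $G_i$. So $G_i$ is $P_4$-free by $\mathcal K$. By Lemma 1, the depth $m_i=m_{G_i}$ is finite and
$$m_i(a,b)\equiv e_i(a,b)\pmod 2.\tag{3}$$

*Step 2 (local utilities).* Fix $p\in M$. Let $a_1<\dots<a_N$ be the ranking near $p$ in the region where all $x_i$, $i\in I(p)$, are positive. For $a<b$, the unit in (2) is then positive at $p$. Changing the sign of $x_i$ reverses the ranking on $G_i$. Changing the signs of $x_i$ and $x_j$ reverses it on $G_i\triangle G_j$. These rankings are linear orders, so Lemma 2 applies to $m=(m_i)_{i\in I(p)}$.

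In multi-index notation, define
$$u^p_{a_k}=\sum_{j<k}x^{m(a_j,a_{j+1})}.$$
Let $k<l$. By Lemma 2 and induction, $m(a_k,a_l)$ is one of the vectors $m(a_j,a_{j+1})$ with $k\le j<l$, and it lies below all of them. Hence, for $a<b$,
$$u^p_b-u^p_a=x^{m(a,b)}\cdot(\text{a function regular and positive at }p).\tag{4}$$

*Step 3 (averaging).* Let $\mathcal R$ be the ring of rational functions on $Y$ that are regular at every point of $M$. Let $z_j$ be homogeneous coordinates on a projective space containing $Y$, and put $S=\sum_jz_j^2$. The functions $z_jz_k/S\in\mathcal R$ separate the points of $M$. By the Stone–Weierstrass theorem, $\mathcal R$ is dense in $C(M)$.

For each $i$, take forms $s_1,s_2,\dots$ of a common degree $\delta$ that generate the ideal sheaf of $D_i$, and put $g_i=\sum_ks_k^2/S^\delta$. This function is positive on $M\setminus D_i$. At each real point of $D_i$ it is $x_i^2$ times a positive unit. By (3), we may define
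$$F_{ab}=f_{ab}\prod_{i=1}^rg_i^{(m_i(a,b)-e_i(a,b))/2}.$$
Then $F_{ab}$ has the sign of $f_{ab}$ on $M\setminus D$. At each $p$, for $a<b$, it is $x^{m(a,b)}$ times a positive unit.

For a family $u$ of rational functions and $a\neq b$, put
$$\rho_{ab}(u)=\frac{u_b-u_a}{F_{ab}} .$$
By (4), all the $\rho_{ab}(u^p)$ are regular and positive at $p$. Write them as ratios of forms with a common denominator $Q$ such that $Q(p)\ne0$, and multiply $u^p$ by $Q^2/S^{\deg Q}$. Now all the $\rho_{ab}(u^p)$ belong to $\mathcal R$ and are positive on a neighbourhood of $p$.

Finitely many of these neighbourhoods cover $M$. If $(\varphi_p)$ is a continuous partition of unity subordinate to this cover, then $\sum_p\varphi_p\,\rho_{ab}(u^p)>0$ on $M$. By compactness, these inequalities persist when each $\varphi_p$ is replaced by a close enough $\psi_p\in\mathcal R$. So $u=\sum_p\psi_pu^p$ satisfies $\rho_{ab}(u)>0$ on $M$ for all $a\neq b$.

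Finally, let $q\in\mathbb R[Z]$ be a nonzero common denominator of the $u_a$. The polynomial functions $q^2u_a$ represent preferences on $Z\setminus\{qh=0\}$. ∎

**Proof of Lemma 4.** Call a family of polynomials $w$ *monotone* if $a\precsim_\theta b$ implies $w_a(\theta)\le w_b(\theta)$ for all $\theta\in\Theta$. The zero family is monotone. Let $E(w)$ be the Zariski closure of the set of $\theta\in\Theta$ at which $w$ fails to represent preferences. Algebraic sets satisfy the descending chain condition, so we may choose a monotone $w$ for which $E=E(w)$ is minimal. We show that $E$ is empty.

Suppose otherwise, and let $Z$ be an irreducible component of $E$. Then $Z\cap\Theta$ is Zariski dense in $Z$. Write $a\approx b$ if $a$ and $b$ are indifferent throughout $Z\cap\Theta$. Apply the hypothesis to a set of representatives of the classes of $\approx$, and give each action the polynomial of its representative. We obtain a family $u$ that represents preferences on $(Z\cap\Theta)\setminus Z'$, with $u_a=u_b$ identically whenever $a\approx b$.

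Let $g_0$ be a sum of squares whose zero set is the union of $Z'$ and the other components of $E$. Put
$$g=g_0\prod_{a\not\approx b}f_{ab}^2 .$$
Since $Z$ is irreducible, $g$ does not vanish identically on $Z$. Moreover, $u$ represents preferences at every point of $E\cap\Theta$ where $g\ne0$.

For $a\not\approx b$, consider the closed semialgebraic set
$$C_{ab}=\{\theta\in\Theta:\ f_{ab}(\theta)\ge0,\ u_b(\theta)\le u_a(\theta)\}.$$
We claim that $g$ vanishes at every $\theta\in C_{ab}$ with $w_a(\theta)=w_b(\theta)$. If not, then $f_{ab}(\theta)>0$. So $w$ fails at $\theta$, and $\theta\in E$. But then $u$ represents preferences at $\theta$, which contradicts $u_b(\theta)\le u_a(\theta)$.

By the Łojasiewicz inequality, there are an integer $\nu\geq1$ and a polynomial $q\ge1$ such that
$$g^\nu\,|u_b-u_a|\le q\,(w_b-w_a)\quad\text{on }C_{ab}.\tag{5}$$
Polynomial factors can be absorbed into $q$, so one choice of $\nu$ and $q$ serves for all pairs. Define
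$$w'=2qw+g^\nu u .$$

Whenever $a\precsim_\theta b$, we have $w'_b-w'_a\ge q\,(w_b-w_a)$ at $\theta$. If $u_b(\theta)\ge u_a(\theta)$, this is immediate. Otherwise $a\not\approx b$ and $\theta\in C_{ab}$, so it follows from (5). Thus $w'$ is monotone and represents preferences wherever $w$ does. It also represents them at every point of $E\cap\Theta$ where $g>0$, because there $u$ does so and $w$ is monotone.

Hence $E(w')\subseteq E\cap\{g=0\}$, which is a proper subset of $E$. This contradicts minimality. ∎

**Proof of Theorem 4.** Statement 1 implies statement 2. Statement 2 implies $\mathcal O$ and $\mathcal{PS}$. It implies $\mathcal{FT}$ because a nonzero analytic function has finitely many zeros on $[0,1]$, and it implies $\mathcal{FD}$ by Remark 1. It remains to derive statement 1 from the axioms. We write $t$ for the variable of our polynomials.

*Step 1 (orders of contact).* Let $<_\theta$ be the linear order just to the right of $\theta$, or just to the left if $\theta=1$. It extends $\prec_\theta$. Let $G_0$ and $G_1$ have no edges. For distinct $a,b$ put
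$$\mu_\theta(a,b)=\begin{cases}m_{G_\theta}(a,b)+2&\text{if }a\sim_\theta b,\\0&\text{otherwise.}\end{cases}$$
By $\mathcal{FD}$ and Lemma 1(1), this number is finite, and it is odd exactly when the pair reverses at $\theta$. Indifference classes at $\theta$ are intervals of $<_\theta$. So Lemma 1(3) gives
$$\mu_\theta(a,c)=\min\{\mu_\theta(a,b),\mu_\theta(b,c)\}\quad\text{if }a<_\theta b<_\theta c.\tag{6}$$

We construct the polynomials $U_a$ one at a time so that, for every $\theta$,
$$a<_\theta b\ \Longrightarrow\ U_b-U_a=(t-\theta)^{\mu_\theta(a,b)}\cdot(\text{a polynomial positive at }\theta).\tag{7}$$
Evaluating (7) at $\theta$ shows that such a family is a representation. Give the first action utility zero. Suppose that (7) holds on a nonempty finite set $B$, and let $c$ be the next action.

*Step 2 (insertion at one parameter).* Fix $\theta$. Let $a^-$ and $a^+$ be the lower and upper neighbours of $c$ in $B$ under $<_\theta$; one of them may be absent. Put $k^\pm=\mu_\theta(a^\pm,c)$ and
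$$\phi_\theta=\begin{cases}U_{a^-}+(t-\theta)^{k^-}&\text{if }a^+\text{ is absent or }k^->k^+,\\ U_{a^+}-(t-\theta)^{k^+}&\text{if }a^-\text{ is absent or }k^+>k^-,\\ (U_{a^-}+U_{a^+})/2&\text{if }k^-=k^+.\end{cases}$$
By (6), the choice $U_c=\phi_\theta$ satisfies (7) at $\theta$ for consecutive elements of $B\cup\{c\}$. Summing consecutive differences and using (6) again, it satisfies (7) at $\theta$ for all pairs.

*Step 3 (insertion on the interval).* For $a\in B$, let
$$F_a=\pm\prod_\theta(t-\theta)^{\mu_\theta(a,c)} .$$
The product is finite by $\mathcal{FT}$, and it changes sign exactly where the pair $a,c$ reverses. We can therefore choose the sign so that $F_a$ is positive exactly where $a\prec c$. Condition (7) for the pair $a,c$ says that $(U_c-U_a)/F_a$ is regular and positive at $\theta$.

Let $L=\prod_{a\in B}F_a$. By Hermite interpolation, there is a polynomial $\phi$ such that $(\phi_\theta-\phi)/L$ is regular at $\theta$ for every zero $\theta$ of $L$. The same is trivially true at every other $\theta\in[0,1]$. Then $\alpha_a=(\phi-U_a)/F_a$ and $\beta_a=L/F_a$ are polynomials. It suffices to find a polynomial $\psi$ with
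$$\alpha_a+\beta_a\psi>0\ \text{ on }[0,1]\quad\text{for all }a\in B,\tag{8}$$
for then $U_c=\phi+L\psi$ satisfies (7).

By Step 2, the value of $(\phi_\theta-\phi)/L$ at $\theta$ solves (8) at $\theta$, and hence on a neighbourhood of $\theta$. The inequalities are linear in $\psi$, so a partition of unity gives a continuous solution on $[0,1]$. They are strict, so the Weierstrass theorem gives a polynomial solution. ∎
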